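# How Far Weight Splitting Extends Beyond Matroids

Claude

*Autonomous unpublished manuscript*

Let $(S,\mathcal I_1)$ and $(S,\mathcal I_2)$ be independence systems, that is, nonempty families closed under taking subsets, and let $s\ge 0$ be a weight function on the $n$-element set $S$. Put $g_i(w)=\max(w(I): I\in\mathcal I_i)$ and

$$\nu=\max(s(I): I\in\mathcal I_1\cap\mathcal I_2),\qquad \tau=\min(g_1(s_1)+g_2(s_2): s_1+s_2=s).$$

Always $\nu\le\tau$. When $\nu>0$ we call $\tau/\nu$ the *gap*. Frank's weight splitting theorem [6], a form of Edmonds' intersection theorem [5], says that two matroids have gap 1. How large can the gap be if the systems are only almost matroids?

The answer depends on which property of matroids is kept approximately. Let $r(X)$ be the largest size of an independent subset of $X$.

* A system is *$\varepsilon$-close* to a matroid $M$ if $(1-\varepsilon)r_M(X)\le r(X)\le r_M(X)$ for all $X$.
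* It is a *$p$-system* if, for all $X$, every maximal independent subset of $X$ has at least $r(X)/p$ elements. Equivalently, the greedy algorithm is within a factor $p$ of the optimum for all nonnegative weights [11, 12]. The 1-systems are the matroids.

For the first notion we construct an example in which the theorem breaks down. Let $K$ be the largest size of a common independent set of the two matroids. The worst gap is asymptotic to $\ln K/\ln(1/\varepsilon)$ when $\varepsilon\to0$ and this quotient tends to infinity (Theorem 1).

For the second notion we show that no such example exists. Let $G(p)$ be the supremum of the gap over pairs of $p$-systems. For small $\varepsilon$,

$$1+2\varepsilon-2\varepsilon^2\ \le\ G(1+\varepsilon)\ \le\ 1+O\big(\varepsilon^{1/3}\log^{2/3}(1/\varepsilon)\big),$$

with no dependence on $n$, the ranks or the weights. The lower bound comes from a second example (Theorem 2). The upper bound comes from a deterministic algorithm, which finds both the set and the splitting with $O(n)$ independence tests for fixed $\varepsilon$ (Theorem 3). We do not determine the exact order of $G(1+\varepsilon)-1$. All results concern nonnegative weights and sets of unprescribed size.

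The best earlier guarantee we know for two $p$-systems is the factor $2p$ given by the greedy analysis of Jenkyns [11] and of Korte and Hausmann [12]. It tends to 2 as $p\to1$. For exact matroids, approximate splittings are computed in [4, 9]. Our algorithm is an auction, an idea used for matroid intersection in [7, 14]. Bidding in a bounded number of rounds appears in [2, 3, 10], and increments proportional to the weights appear in [15]. A related robustness question, about valuations close to gross substitutes, is studied in [13].

The new difficulty is that in a $p$-system every exchange argument loses a fraction of the whole solution, even if only one element is exchanged. Also, a large set of light elements may block a heavy one. We therefore make all exchanges in a bounded number of batches. The current solution is allowed to be dependent in the first system, and one quantity, its *defect*, measures both this dependence and its failure to be optimal.

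Only the elements of matroid theory are presupposed. For $w\ge0$ write

$$f(w)=\int_0^\infty r(\{e:w(e)>t\})\,dt .$$

Subscripts on $r,f,g$ indicate the system. A *greedy set* for $w$ is obtained by scanning the elements of positive weight in nonincreasing order and keeping each one that preserves independence. The symbols $\vee,\wedge$ denote pointwise maximum and minimum.

We start with three lemmas. The first is the estimate of [11, 12].

**LEMMA 1.** *If $J$ is a greedy set for $w\ge0$ in a $p$-system, then $w(J)\le g(w)\le f(w)\le p\,w(J)$.*

*Proof.* For every $I$ we have $w(I)=\int_0^\infty|I\cap\{w>t\}|\,dt$. Moreover $J\cap\{w>t\}$ is a maximal independent subset of $\{w>t\}$. □

**LEMMA 2.** *In a $p$-system the following hold.*

(1) *If $Q\subseteq U$ is independent and $Q+e$ is dependent for each $e\in Z-U$, then $r(U\cup Z)\le p\,r(U)$.*

(2) *$f(v)+f(w)\ge f(v\vee w)/p+f(v\wedge w)$ for $v,w\ge0$.*

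(3) *$f(w)\le f(w+z)\le f(w)+z(S)$ for $w,z\ge0$.*

*Proof.* For (1), extend $Q$ to a maximal independent subset of $U$. It is maximal in $U\cup Z$ as well.

For (2), extend a largest independent subset of $A\cap B$ to a maximal independent subset $Q$ of $A\cup B$. Then

$$r(A)+r(B)\ge|Q|+|Q\cap A\cap B|\ge r(A\cup B)/p+r(A\cap B).$$

Apply this to $A=\{v>t\}$, $B=\{w>t\}$ and integrate.

For (3), note that adding $z$ puts $e$ into new level sets only for an interval of $t$ of length $z(e)$, and one element raises a rank by at most one. □

**LEMMA 3.** *If $S$ can be partitioned into $q$ members of $\mathcal I_1$, and also into $q$ members of $\mathcal I_2$, then $\tau\ge s(S)/q$.*

*Proof.* By averaging, $g_i(s_i)\ge s_i(S)/q$. □

## THE EXAMPLES

Fix $0<\varepsilon<1/2$ and a positive integer $K$. Let $S=\{1,\dots,K\}\times\mathbb Z_K$ and $s(t,j)=1/t$. Let $M$ be the partition matroid allowing one element for each first coordinate $t$.

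Call an $M$-independent set $I$ *short* if $\varepsilon|I|\le t$ for all $(t,j)\in I$. Subsets of short sets are short. For $j\in\mathbb Z_K$ define the *row* $\{(t,j):1\le t\le K\}$ and the *diagonal* $\{(t,j+t):1\le t\le K\}$. Let $\mathcal I_1$ consist of the short sets and the subsets of rows. Let $\mathcal I_2$ consist of the short sets and the subsets of diagonals.

An $M$-independent set of size $m\ge1$ becomes short when we delete its $\lceil\varepsilon m\rceil-1$ elements with smallest first coordinates. So both systems are $\varepsilon$-close to $M$.

A row and a diagonal share one element, and singletons are short. Hence every common independent set is short. A short set with least first coordinate $t$ has $m\le t/\varepsilon$ elements, so its weight is at most

$$\frac1t+\dots+\frac1{t+m-1}\le1+\ln(1+1/\varepsilon).$$

On the other hand, Lemma 3 gives $\tau\ge 1+\frac12+\dots+\frac1K>\ln K$. This is the first half of the next statement.

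**THEOREM 1.** *Let $0<\varepsilon<1/2$. Consider pairs of systems that are $\varepsilon$-close to matroids $M_1,M_2$ whose common independent sets have at most $K$ elements. The supremum of the gap, over these pairs and all $s\ge0$, lies between*

$$\frac{\ln K}{1+\ln(1+1/\varepsilon)}\qquad\text{and}\qquad 1+\frac{\ln K}{\ln(1/(2\varepsilon))}.$$

*Proof.* It remains to prove the upper bound. Let $B=\{e_1,\dots,e_m\}$ be a heaviest common independent set of $M_1,M_2$, listed by nonincreasing weight. Every member of $\mathcal I_i$ is independent in $M_i$, so Frank's theorem gives $\tau\le s(B)$.

The set $\{e_1,\dots,e_j\}$ contains a member of $\mathcal I_1$ and a member of $\mathcal I_2$, each missing at most $\varepsilon j$ of its elements. Their intersection shows that

$$\nu\ge\sum(s(e_i):2\varepsilon j<i\le j).$$

Start with $j=m$ and repeatedly replace $j$ by $\lfloor2\varepsilon j\rfloor$. At most $1+\ln K/\ln(1/(2\varepsilon))$ of these sums cover $B$. □

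In the second example the greedy algorithm misses the rank of any set by at most one, while the splitting bound misses the optimum by at least two.

Let $S$ be an $R\times R$ grid with $R=m+2$ large, and let $s\equiv1$. The rows are *lines of type* 1 and the columns are *lines of type* 2.

**CLAIM 1.** *The $(m+1)$-subsets of $S$ can be coloured 1 and 2 so that, for every line $L$ of type $i$,*

(a) *each $(m+1)$-subset of $L$ has colour $i$, and*

(b) *for each $m$-subset $I$ of $S$ there is $y\in L-I$ such that $I+y$ has colour $i$.*

*Proof.* Say that an $(m+1)$-set $J$ is *near* $L$ if $|J\cap L|>R/2$. Two lines share at most one element and $|J|=R-1$, so $J$ is near at most one line.

Put $\theta=R^{-3/4}$ and colour the sets independently. A set contained in a line of type $i$ gets colour $i$. Any other set near a line of type $i$ gets colour $i$ with probability $1-\theta$. The remaining sets get a uniformly random colour. Then (a) holds.

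Consider the event that (b) fails for a pair $(I,L)$. It cannot occur if $I\subseteq L$, so assume $|L-I|\ge3$.

*Case 1.* $|I\cap L|+1>R/2$. All the sets $I+y$ are near $L$, and the probability is at most $\theta^3=R^{-9/4}$.

*Case 2.* $|I\cap L|+1\le R/2$. Now $|L-I|\ge R/2+1$. At most one of the sets $I+y$ lies in a line, and each of the others has the required colour with probability at least $\theta$. The probability of failure is at most $\exp(-R^{1/4}/2)$, which is below $R^{-9/4}$ for large $R$.

Each event involves at most $R$ sets, and each set is involved in $2(R-1)$ events. So each event is independent of the family of all but fewer than $2R^2$ others. The Lovász local lemma [1] states that events of probability at most $\pi$, each independent of the family of all but $D$ others, can all be avoided if $\mathrm e\,\pi(D+1)\le1$. This condition holds for large $R$. □

Let $\mathcal I_i$ consist of all sets of size at most $m$, the $(m+1)$-sets of colour $i$, and the lines of type $i$. By (a) this is an independence system.

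Let $I$ be a maximal independent subset of $X$. If $|I|<m$, then $X=I$. If $|I|=m$, then by (b) the set $X$ contains no line of type $i$, so $r_i(X)\le m+1$. If $|I|>m$, then $r_i(X)\le m+2$. Thus both systems are $(1+1/m)$-systems.

No $(m+1)$-set has both colours, so $\nu=m$. Lemma 3 gives $\tau\ge m+2$. We conclude:

**THEOREM 2.** *If $p=1+1/m$ for a sufficiently large integer $m$, then $G(p)\ge2p-1$, already for unit weights.* □

## THE ALGORITHM

From now on both systems are $p$-systems and $p=1+\varepsilon$. For $I\subseteq S$, let $s_I$ equal $s$ on $I$ and zero elsewhere. For $a\ge0$, define the *defect*

$$d(a,I)=f_1(a)+s(I)-f_1(a+s_I).$$

The set $I$ need not be independent. In a matroid the defect vanishes when $I$ is contained in an $a$-heaviest independent set.

**LEMMA 4.** *The defect has the following properties.*

(4) *If $I'\subseteq I$, then $d(a,I')\le d(a,I)$.*

(5) *If $0\le a'\le a$ and $a'=a$ on $I$, then $d(a',I)\le d(a,I)+(\varepsilon/p)f_1(a+s_I)$.*

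(6) *Let $J$ be a greedy set of the first system for $w=a+s_I$, and put $D=d(a,I)+\varepsilon w(J)$. Then*

$$d(a,I\cup J)\le D\qquad\text{and}\qquad f_1(a)+s(I-J)\le a(J)+D.$$

*Proof.* Statement (4) follows from (3). For (5), apply (2) to $a$ and $a'+s_I$. Their maximum is $a+s_I$ and their minimum is $a'$, and $1-1/p=\varepsilon/p$.

For (6), Lemma 1 gives $f_1(w)\le w(J)+\varepsilon w(J)$. Hence

$$f_1(a+s_{I\cup J})\ge w(J)+s(J-I)\ge f_1(w)-\varepsilon w(J)+s(J-I),$$

which is the first inequality. The second follows from

$$f_1(a)+s(I)=d(a,I)+f_1(w)\le D+w(J)=D+a(J)+s(I\cap J).\qquad□$$

Choose an integer $h\ge4$ and put $\eta=2^{-h}$, $\ell=h+1$ and $T=\ell/\eta^2$. We assume that

$$\varepsilon(\ell+1)T\le\eta. \tag{7}$$

Delete the elements of weight zero. For each remaining $e$, let $\delta(e)$ be the integral power of 2 with $\eta s(e)/2<\delta(e)\le\eta s(e)$.

Each element has a *bid* $b(e)$, a multiple of $\delta(e)$, which is the weight it offers to the second system. The algorithm also keeps a set $I\in\mathcal I_2$. The letters $a$ and $w$ always stand for the current values of

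$$a=(s-b)\vee0,\qquad w=a+s_I .$$

During a round, $Y$ is the set of newly accepted elements, and

$$Q(\gamma,c)=\{x\in I:b(x)>c-\gamma\}\cup\{x\in Y:\delta(x)=\gamma,\ b(x)=c\}.$$

*Step 1.* Set $I=\varnothing$ and $b=2\delta$.

*Step 2.* Perform $T$ rounds, each as follows.

2.0. Set $J=Y=\varnothing$ and declare all elements open.

2.1. If no open element has positive $w$, go to 2.4. Otherwise take an open $e$ with largest $w(e)$.

2.2. If $J+e\notin\mathcal I_1$, close $e$ and go to 2.1. Otherwise, if $e\in I$, add $e$ to $J$, close it and go to 2.1.

2.3. If $Q(\delta(e),b(e))+e\in\mathcal I_2$, add $e$ to $J$ and to $Y$ and close it. Otherwise *reject* the bid: raise $b(e)$ by $\delta(e)$ and leave $e$ open. Go to 2.1.

2.4. Record $I,J,Y,b$. Replace $I$ by a greedy set of the second system for the weights $b$ restricted to $I\cup Y$.

*Step 3.* Take the record with least $s(Y)$. From it, output

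$$C=I\cap J,\qquad s_1=s\wedge\frac{a}{1-3\eta},\qquad s_2=s-s_1.$$

Write $I_k,J_k,Y_k,b_k,a_k,w_k$ for the values recorded in round $k$, and $I_{k+1}$ for the set which then replaces $I_k$. We shall use four observations.

* Elements are closed in nonincreasing order of their final weights. So $J_k$ is a greedy set for $w_k$, and $Y_k=J_k-I_k$.
* A bid does not change while its element is in $I\cup Y$. For such elements $b<s$ and $a+b=s$.
* Within a round each set $Q(\gamma,c)$ only grows, and it stays in $\mathcal I_2$.
* The sets $I_k\cap J_k$ and $I_{k+1}\cap J_k$ are common independent sets.

Put $y_k=s(Y_k)$. Let $\bar y$ be the mean of $y_1,\dots,y_T$, and let $E=\varepsilon T(4\nu+3\bar y)$.

**CLAIM 2.** *For every $k\le T$, we have $f_1(a_k)+s(I_k-J_k)\le a_k(J_k)+E$. In particular, $s(I_k-J_k)\le E$.*

*Proof.* Put $D_k=d(a_k,I_k)+\varepsilon w_k(J_k)$. Since $a_k\le s$,

$$w_k(J_k)\le2s(I_k\cap J_k)+y_k\le2\nu+y_k.$$

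As $I_1=\varnothing$, this gives $D_1\le\varepsilon(2\nu+y_1)$.

We have $I_{k+1}\subseteq I_k\cup J_k$, so $d(a_k,I_{k+1})\le D_k$ by (4) and (6). By (3) and Lemma 1,

$$f_1(a_k+s_{I_{k+1}})\le f_1(w_k)+y_k\le p(2\nu+2y_k).$$

Also $a_{k+1}\le a_k$, with equality on $I_{k+1}$. Therefore (5) yields

$$D_{k+1}\le D_k+\varepsilon(2\nu+2y_k)+\varepsilon(2\nu+y_{k+1}).$$

Summing, $D_k\le E$ for all $k\le T$, and (6) gives the first assertion. The second follows since $a_k(J_k)\le f_1(a_k)$. □

**CLAIM 3.** *$p\,b_k(I_{k+1})\ge b_k(I_k)+\eta y_k/(2\ell)$.*

*Proof.* For $t>0$ put

$$A_k(t)=\{e\in I_k\cup Y_k:b_k(e)>t\},\qquad Y(t)=\{e\in Y_k:b_k(e)-\delta(e)\le t<b_k(e)\}.$$

An element of $Y(t)$ satisfies $\delta(e)\le t<s(e)<2\delta(e)/\eta$. So $\delta(e)$ is one of the $\ell$ powers of 2 in $(\eta t/2,\,t]$. Further, $t$ and $\delta(e)$ determine $b_k(e)$.

Hence at least $|Y(t)|/\ell$ elements of $Y(t)$ have the same pair $(\delta(e),b_k(e))=(\gamma,c)$. These elements, together with $I_k\cap A_k(t)$, lie in the independent set $Q(\gamma,c)$. Thus

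$$r_2(A_k(t))\ge|I_k\cap A_k(t)|+|Y(t)|/\ell.$$

Integrate over $t$. By Lemma 1 the left side gives at most $p\,b_k(I_{k+1})$. The right side gives $b_k(I_k)+\delta(Y_k)/\ell$, and $\delta(Y_k)\ge\eta y_k/2$. □

**CLAIM 4.** *$\bar y\le3\eta\nu$ and $E\le\eta\nu$.*

*Proof.* Put $\beta_0=0$ and $\beta_k=b_k(I_{k+1})$, so that $b_k(I_k)=\beta_{k-1}$. By Claim 2,

$$\beta_k\le s(I_{k+1}\cap J_k)+s(I_k-J_k)\le\nu+E.$$

Summing Claim 3 over the rounds gives

$$\frac{\eta T\bar y}{2\ell}\le\beta_T+\varepsilon\sum_{k=1}^T\beta_k\le(1+\varepsilon T)(\nu+E).$$

That is, $\bar y\le2\eta(1+\varepsilon T)(\nu+E)$.

By (7) and $h\ge4$ we have $\varepsilon T\le\eta/6\le1/96$, so $E\le\nu/24+\bar y/32$. Substitution gives $\bar y\le2.11\,\eta\nu+0.004\,\bar y$, and so $\bar y\le3\eta\nu$. Finally, $E\le(\eta/6)(4+9\eta)\nu\le\eta\nu$. □

Let $k$ now be the round chosen in Step 3, so that $y_k\le\bar y$. We have $b_k(I_{k+1})\le b_k(J_k)+s(I_k-J_k)$, and $a_k+b_k=s$ on $J_k$. Claims 2 and 4 therefore give

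$$f_1(a_k)+b_k(I_{k+1})\le s(J_k)+E=s(C)+y_k+E\le s(C)+4\eta\nu. \tag{8}$$

It remains to account for the rejected bids. For $t>0$ let

$$X_t=\{e\in S:\delta(e)\le t<b_k(e)-2\delta(e)\}.$$

**CLAIM 5.** *$\int_0^\infty r_2(X_t)\,dt\le b_k(I_{k+1})/(1-\eta)$.*

*Proof.* Fix $t$. For $\gamma>0$ put $c(\gamma)=(\lfloor t/\gamma\rfloor+2)\gamma$, so that $c(\gamma)-\gamma>t$.

Let $e\in X_t$ and $\gamma=\delta(e)$. Then $2\gamma\le c(\gamma)<b_k(e)$. Hence $e$ was rejected with the bid $c(\gamma)$ in some round $j\le k$. At that moment $a(e)>0$, so $\gamma\le t<s(e)<2\gamma/\eta$. As before, this leaves $\ell$ possible values of $\gamma$.

Let $Z_{j,\gamma}$ be the set of elements of $X_t$ with given $j$ and $\gamma$. Let $Q_{j,\gamma}$ be the set $Q(\gamma,c(\gamma))$ when round $j$ reaches 2.4. This is an independent subset of $A_j(t)$, and $Q_{j,\gamma}+e\notin\mathcal I_2$ for all $e\in Z_{j,\gamma}$.

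Start with $U=I_{k+1}\cap A_k(t)$ and enlarge $U$ for $j=k,k-1,\dots,1$ as follows.

First adjoin $A_j(t)$. The set $I_{j+1}\cap A_j(t)$ is a maximal independent subset of $A_j(t)$. It already lies in $U$: for $j=k$ by definition, and for $j<k$ because it is contained in $A_{j+1}(t)$. So by (1), $r_2(U)$ grows by a factor at most $p$.

Then adjoin the at most $\ell$ sets $Z_{j,\gamma}$ one at a time. By (1), applied with $Q_{j,\gamma}$, each costs another factor at most $p$.

At the end $U\supseteq X_t$, and hence

$$r_2(X_t)\le p^{(\ell+1)T}\,|I_{k+1}\cap A_k(t)|.$$

By (7), $p^{(\ell+1)T}\le\exp(\eta)\le1/(1-\eta)$. Integration over $t$ finishes the proof. □

Put $u=(b_k-3\delta)\vee0$. Then $u(e)$ is the length of the set of those $t$ for which $e\in X_t$, and

$$a_k+u\ge s-3\delta\ge(1-3\eta)s. \tag{9}$$

Define

$$B=\frac1{1-3\eta}\Big(f_1(a_k)+\int_0^\infty r_2(X_t)\,dt\Big).$$

We have $g_1(a_k)\le f_1(a_k)$ and $g_2(u)\le\int_0^\infty r_2(X_t)\,dt$. By (9), the output satisfies $0\le s_2\le u/(1-3\eta)$. Consequently

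$$\nu\le g_1(s_1)+g_2(s_2)\le B.$$

Now (8) and Claim 5 give $(1-\eta)(1-3\eta)B\le s(C)+4\eta B$, whence

$$s(C)\ge(1-8\eta)B. \tag{10}$$

## COMPLEXITY AND CONSEQUENCES

Each system is accessed through an oracle which tells whether a given set is independent. One pass through 2.1–2.3 makes at most two calls, and it either closes an element or rejects a bid. A round closes at most $n$ elements, and 2.4 makes at most $n$ further calls. Over the whole run an element is rejected at most $2/\eta$ times. So there are $O(nT)$ calls in all.

Since (7) is the same as the hypothesis below, we arrive at the main positive result.

**THEOREM 3.** *Let $h\ge4$ be an integer, $\eta=2^{-h}$ and $0\le\varepsilon\le\eta^3/((h+1)(h+2))$. Given two $(1+\varepsilon)$-systems and weights $s\ge0$, the algorithm makes $O(nh/\eta^2)$ independence tests. It returns a common independent set $C$ and a splitting $s=s_1+s_2$ with $s_1,s_2\ge0$ such that*

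$$s(C)\ge(1-8\eta)\big(g_1(s_1)+g_2(s_2)\big).\qquad□$$

Edmonds' polyhedral theorem is stable in the same sense.

**COROLLARY 1.** *Under the hypotheses of Theorem 3, suppose $x\ge0$ satisfies $x(X)\le\min(r_1(X),r_2(X))$ for all $X\subseteq S$. Then $(1-8\eta)x$ is a convex combination of incidence vectors of common independent sets.*

*Proof.* Take any $s\ge0$ and run the algorithm. We have $a_k\cdot x\le f_1(a_k)$ and $u\cdot x=\int x(X_t)\,dt\le\int r_2(X_t)\,dt$. So $s\cdot x\le B$ by (9), and $(1-8\eta)\,s\cdot x\le\nu$ by (10). The convex hull in question is down-closed in the nonnegative orthant, so nonnegative objectives suffice to test membership. □

**COROLLARY 2.** *For all sufficiently small $\varepsilon>0$,*

$$1+2\varepsilon-2\varepsilon^2\le G(1+\varepsilon)\le1+O\big(\varepsilon^{1/3}\log^{2/3}(1/\varepsilon)\big).$$

*Proof.* The function $G$ is nondecreasing. For the lower bound use Theorem 2 with $m=\lceil1/\varepsilon\rceil$, noting that $2/m\ge2\varepsilon/(1+\varepsilon)$. For the upper bound use Theorem 3 with the largest admissible $h$. □

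*Remark.* We have not optimized the constants, and Theorem 3 applies only for $\varepsilon$ below about $10^{-5}$. For large $p$, classical arguments already settle the order of $G$.

Run the greedy algorithm on $\mathcal I_1\cap\mathcal I_2$, obtaining $C$. Give the weight of each refused element to a system that refused it, and the weights on $C$ to the first system. In system $i$, the set $C\cap\{s>t\}$ is maximal independent in its union with $\{s_i>t\}$. So $f_i(s_i)\le p\,s(C)$, and $G(p)\le2p$.

Conversely, let $p$ be an integer such that $2p-1$ is a prime power. Each of the $2p$ parallel classes of an affine plane of that order defines a partition matroid on the points. Intersect $p$ of these matroids to get $\mathcal I_1$ and the other $p$ to get $\mathcal I_2$. Both are $p$-systems [12]. For unit weights $\nu=1$, and Lemma 3 gives $G(p)\ge2p-1$. This is the familiar truncated projective plane example (see [8]).

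Theorem 2 shows that the same lower bound $2p-1$ holds for values of $p$ arbitrarily near 1. Whether $G(1+\varepsilon)=1+O(\varepsilon)$ remains open.
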